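# A Sharp Migration Threshold for Degeneracy under Triadic Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge–triangle exponential family random graph model (ERGM) is the standard example of degeneracy. Even with the sparse reference measure, any fixed positive triangle parameter makes a large network complete. This ERGM is the infinite migration limit of a process in which $N$ individuals move uniformly among small foci, form ties only when together, and lose ties at a constant rate, with each shared partner multiplying the formation rate by $e^\theta$. We find the migration rate at which this process breaks down. For fixed $\theta>0$, mean focus population and baseline tie rates, the threshold is an explicit constant times $\sqrt{N\log N\log\log N}$. For diverging migration rates below the threshold by a fixed factor, the equilibrium has the mean degree of the sparse reference model. For rates above it by a fixed factor, and up to $N^{1-\varepsilon}$, almost every meeting produces a tie. Degeneracy of this mechanism therefore requires each individual to meet far more than $\sqrt N$ others within the lifetime of one tie.

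## 1 Introduction

A process interpretation of a network model explains where the model might come from, and it also exposes the idealizations on which the model rests. Butts (2019) gave such an interpretation for the sparse ERGM reference measure of Krivitsky et al. (2011). In his *contact formation process*, individuals migrate among foci (Feld, 1981) and form ties only within a common focus. The reference model emerges when migration is infinitely fast. Since a reference model is meant to have social forces added to it, one would like to know whether this idealization is still harmless once a force is present.

We answer this question for triadic closure acting on tie formation. At infinite migration rates the result is the edge–triangle ERGM, which concentrates on the complete graph. We show that the process itself stays sparse until the migration rate reaches order $\sqrt{N\log N\log\log N}$, and we determine the leading constant (Theorem 1). At that point the mean degree jumps from a constant to order $\sqrt{N\log N\log\log N}$. The other parameters are held fixed throughout. Thus migration can be faster than tie turnover by a diverging factor while the equilibrium bears no resemblance to its fast migration limit.

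We first recall the model and its degeneracy. Section 2 reviews earlier approaches. Section 3 defines the process, states the theorem and proves its two halves. Section 4 discusses time scales and the scope of the result, and Section 5 concludes.

### 1.1 Background on the Edge–Triangle Model

Let $t_e(g)$ and $t_\Delta(g)$ count the edges and triangles of a graph $g$ on $N$ vertices. With the Krivitsky reference measure $N^{-t_e(g)}$, the edge–triangle model is

$$
\Pr(G=g)\propto \exp\big(\theta_e t_e(g)+\theta t_\Delta(g)\big)\,N^{-t_e(g)}. \tag{1}
$$

When $\theta=0$, its mean degree tends to $e^{\theta_e}$. Now fix $\theta>0$ and keep $\theta_e$ bounded. Removing $j$ edges from the complete graph destroys at least $j(N-2)/3$ triangles. The total weight of all other graphs, relative to the complete graph, is therefore at most

$$
\sum_{j\ge1}\big(N^3e^{-\theta_e-\theta(N-2)/3}\big)^j\longrightarrow0 .
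$$

So the model is complete with probability tending to one.

## 2 Approaches to Degeneracy

Degeneracy goes back to Strauss (1986). It has been analyzed by Jonasson (1999), Park and Newman (2005), Schweinberger (2011), and Chatterjee and Diaconis (2013), among others. Two lines of later work are relevant here.

### 2.1 A Static Solution: Changing the Specification

The usual remedy changes the statistics. One can discount additional shared partners (Snijders et al., 2006), confine dependence to blocks (Schweinberger and Handcock, 2015), take fractional powers of subgraph counts (Cook and Dembo, 2022), or count the vertices that lie in triangles (Chakraborty et al., 2021). We keep the original rule, under which every shared partner has the same multiplicative effect. The only restriction we impose is that people must meet in order to form a tie.

### 2.2 A Dynamic View: Metastability and Bistability

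Butts (2024) surveys continuous time processes with a prescribed ERGM equilibrium. Such dynamics can remain for long periods in atypical states (Bhamidi et al., 2011; Winstein, 2025), and Butts (2026) studies the paths between long-lived states. If the prescribed ERGM is degenerate, however, so is the equilibrium.

Other dynamic models of triadic closure display abrupt transitions or bistability (Marsili et al., 2004; Grindrod et al., 2012). Di Giovacchino et al. (2022) prove bimodality for a macroscale model of this kind, and Bloznelis and Marma (2025) construct dynamic networks that are sparse and clustered.

The closest work is that of Butts (2019, 2020), which derives fast migration limits of contact formation without and with reciprocity. To our knowledge, the equilibrium under triadic closure at finite migration rates has not been determined before. That process is not reversible, and we have no formula for its stationary law. We instead compare the probabilities of rare transitions, a principle familiar from Freidlin and Wentzell (1984).

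## 3 A Contact Formation Process with Triadic Closure

There are $N$ individuals and $M$ foci. At rate $r_m$, each individual jumps to a focus chosen uniformly from all $M$, possibly the current one. Each tie dissolves at rate $r_\ell$. Two non-adjacent individuals $u,v$ in the same focus form a tie at rate

$$
r_f\,e^{\theta s_{uv}},
$$

where $s_{uv}$ is their current number of shared partners. No ties form between foci. This is a finite irreducible Markov chain, and $\theta=0$ gives the process of Butts (2019). Write $G$ for its equilibrium graph and $\bar d$ for the expected degree.

For fixed $N$ and $M$, the law of $G$ tends to (1) as $r_m\to\infty$, with $e^{\theta_e}=r_fN/(r_\ell M)$. This is the usual averaging argument. Any limit of stationary laws is invariant under migration, so positions are uniform and independent of the graph. The graph marginal is then stationary for formation rates $r_fe^{\theta s_{uv}}/M$ and dissolution rate $r_\ell$, and these rates satisfy detailed balance for (1).

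For $P>0$, define

$$
\kappa=P+\int_0^P\frac{1-e^{-y}}{y}\,dy,
\qquad
r_c=r_\ell\sqrt{\frac{N\log N\,\log\log N}{4\,\theta P\kappa}} .
$$

**Theorem 1.** *Fix $P,\theta,r_f,r_\ell>0$ and $0<\varepsilon<1/2$. Let $N\to\infty$ with $N/M\to P$.*

*(a) If $r_m\to\infty$ and $r_m\le(1-\varepsilon)r_c$, then*
$$\bar d\to r_fP/r_\ell .$$
*Moreover, $G$ can be coupled to the equilibrium $G^0$ of the process with $\theta=0$ so that $G^0\subseteq G$ and the expected number of additional ties is $o(N)$.*

*(b) If $(1+\varepsilon)r_c\le r_m\le N^{1-\varepsilon}$, then*
$$\bar d=(1+o(1))\,2Pr_m/r_\ell .$$

An individual meets others at rate about $2Pr_m$. Part (b) thus describes a saturated network, whose mean degree is asymptotically the largest that the meetings allow. Note that $r_c$ does not depend on $r_f$.

An informal account of the threshold may help in reading the proof. Take $r_\ell=1$. A meeting lasts a time of order $1/r_m$, so it reliably yields a tie once the pair has about $(\log r_m)/\theta$ shared partners. In a saturated network, an individual needs degree about

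$$
m_*=\frac{M\log r_m}{2\theta r_m}
$$

to share that many partners with a typical stranger. An individual drops out of such a network by meeting almost nobody for a while, which has probability about $e^{-\kappa r_m}$.

The cheapest way back is to remain in a focus that stays crowded with about $\log N$ people as they come and go. Each newcomer first ties to the crowd, and through it to the individual. Maintaining the crowd costs a factor of about $1/\log N$ per newcomer, so recovery has probability about $e^{-m_*\log\log N}$. The two exponents balance at $r_c$.

### 3.1 Construction and Conventions

Choose the time unit so that $r_\ell=1$, and write

$$
r=r_m,\quad a=r_f,\quad L=\log N,\quad \Lambda=\log L,\quad p=2r/M,\quad k_*=(\log r)/\theta .
$$

The positive constants $c,C$ may change from line to line and may depend on any fixed parameter. We always take $N$ sufficiently large.

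We use a graphical construction in the manner of Harris (1978). Individuals follow independent stationary migration paths indexed by $\mathbb R$. Each pair has a rate one Poisson process of *marks*, which delete its tie. It also has a unit intensity Poisson process of points $(t,y)\in\mathbb R\times(0,\infty)$. A point creates the tie at time $t$ if the pair is together and $y\le ae^{\theta s_{uv}}$. The points with $y\le z$ form the pair's *$z$-clock*, and a ring of this clock while the pair is together is a *$z$-hit*.

There are arbitrarily early unit intervals in which every pair is marked and no $ae^{\theta N}$-clock rings. Such an interval empties the graph, so the stationary graph $G_t$ is a function of the past.

A *contact* of a pair is a jump by either member to the other's focus. Every pair has contacts at intensity exactly $p$, whatever the state. An *encounter* runs from a contact until the next jump of either member.

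Let $G^0_t$ consist of the pairs with an $a$-hit since their last mark. Let $\Gamma_t$ consist of the pairs that have been together at some time since their last mark. Then $G^0$ is the process with $\theta=0$, and

$$
G_t^0\subseteq G_t\subseteq\Gamma_t .
$$

A pair in $\Gamma_0$ either was together at its last mark or has had a contact since. If $u$ jumped at times $-t_1,-t_2,\dots$ and $Y_u=\sum_i e^{-t_i}$, it follows that

$$
\Pr(uv\in\Gamma_0\mid\text{path of }u)\le(1+r+Y_u)/M. \tag{2}
$$

These events are conditionally independent over $v$. Since $\mathbf EY_u=r$,

$$
\bar d\le(2r+1)N/M. \tag{3}
$$

The number of $a$-hits of a pair since its last mark has mean $a/M$ and second factorial moment at most $(2a^2/M)(1/(2r)+1/M)$. Hence the expected degree of $G^0$ tends to $aP$ when $r\to\infty$, as found by Butts (2019).

We repeatedly use the Chernoff bound

$$
\Pr(Y\ge y)\le e^{-\mu}(e\mu/y)^y,\qquad y\ge\mu. \tag{4}
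$$

It holds for a sum of independent indicators with mean at most $\mu$. It also holds for a counting process with unit jumps, if the event is intersected with the event that the integrated intensity is at most $\mu$.

### 3.2 Asymptotic Development: the Sparse Regime

We first reduce part (a) to a bound on the maximum degree. We then show that each vertex is isolated much more often than it can build up a large degree, whatever the rest of the network does.

#### 3.2.1 From Maximum Degree to Mean Degree

**Lemma 1.** *Let $r\to\infty$ with $r\le N$. Suppose that $p\Delta\le L^{-10}$ and that the maximum degree of $G$ exceeds $\Delta$ with probability $N^{-\omega(1)}$. Then $\mathbf E|G\setminus G^0|=o(N)$.*

*Proof.* Call a tie formation *induced* if it does not occur at an $a$-hit, and let $\iota$ be the stationary rate of induced formations. Every tie of $G\setminus G^0$ was created by one, and ties have mean lifetime one. So $\mathbf E|G\setminus G^0|\le\iota$.

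A *gathering* is a maximal interval during which a given focus is occupied. Call a contact *close* if the pair is then at distance at most two in $G$. We claim that a gathering with an induced formation contains a close contact or two $a$-hits.

Suppose it contains no close contact. Let $uv$ be its first induced formation, and let $w$ be a shared partner at that time. The path $u,w,v$ was absent when the current encounter of $u$ and $v$ began. So one of its ties, say $uw$, was formed during that encounter, by an $a$-hit, at a moment when all three were together. The tie $vw$ was absent at the start of the encounter of $v$ and $w$ then in progress, and $v$ has not moved since. Thus $vw$ was also formed in this gathering by an $a$-hit, which proves the claim.

Gatherings begin at total rate at most $Nr$. During a gathering, arrivals occur at rate at most $rN/M$, and each occupant leaves at rate at least $r/2$. Let $n$ be the number of arrivals and $\sigma$ the duration. Comparison with the busy period of an $M/M/\infty$ queue gives $\mathbf Ee^{c(n+r\sigma)}\le C$.

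Given the migration paths, the number $Y$ of $a$-hits in the gathering and the number $Y'$ of marks on pairs of participants during it are independent Poisson variables with means $O(n^2\sigma)$. At most $F=n^2+Y'$ ties are formed. Consequently

$$
\mathbf E[F;\,Y\ge2]\le C/r^2,\qquad \mathbf E[F;\,F>L^7]=N^{-\omega(1)}.
$$

Close contacts occur at rate at most $p\,\mathbf E\sum_u\deg(u)^2\le2p\Delta\,\mathbf E|G|+N^{-\omega(1)}$. By the claim,

$$
\iota\le CN/r+2L^{-3}\,\mathbf E|G|+o(1).
$$

Since $\mathbf E|G|\le CN+\iota$, we obtain $\iota=o(N)$. ∎

This already proves (a) for $r\le\sqrt N L^{-6}$. Indeed $\mathbf Ee^{Y_u}\le e^{2r}$, so (2) and (4) allow $\Delta=C(r+L^2)$. For the rest of Section 3.2, assume

$$
\sqrt N L^{-6}\le r\le(1-\varepsilon)r_c,\qquad\text{and put}\qquad m_1=(1+\varepsilon)\kappa r/\Lambda .
$$

In this range $r=N^{1/2+o(1)}$ and $k_*\sim L/(2\theta)$. Because $(1+\varepsilon)(1-\varepsilon)^2<1-\varepsilon$, the definition of $r_c$ gives

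$$
pm_1\le(1-\varepsilon)k_* . \tag{5}
$$

#### 3.2.2 The Probability of Isolation

**Lemma 2.** *Given the past up to time $t-3L-1$, a fixed vertex $u$ is isolated in $\Gamma_t$ with probability at least $e^{-(\kappa+o(1))r}$.*

*Proof.* With probability at least $1/2$, everyone jumps during the first time unit. Given this, the positions at time $t-3L$ are independent and uniform.

Condition on the subsequent path of $u$, and let $Y$ be the sum of $e^{-(t-s)}$ over its jump times $s\in[t-3L,t]$. Consider the event that $uv$ is marked in this interval and is never together after its last mark. These events are independent over $v$. As in (2), each fails with probability at most $N^{-3}+(1+r+Y)/M$. For any fixed $C$, they therefore all hold with probability at least

$$
e^{-Pr-o(r)}\,\mathbf E[e^{-PY};\,Y\le Cr].
$$

The Laplace functional of the Poisson process gives

$$
\mathbf Ee^{-PY}\ge\exp\Big(-r\int_0^\infty(1-e^{-Pe^{-s}})\,ds\Big)=e^{-(\kappa-P)r}.
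$$

The contribution of $Y>Cr$ is at most $e^{-PCr}$, which is of smaller order when $PC>\kappa$. ∎

#### 3.2.3 The Barrier to Recovery

The next lemma shows that a vertex of degree at most $m_1$ shares many partners with only a few others, even if all remaining ties of $\Gamma$ are present.

**Lemma 3.** *There is $\delta>0$ such that the following holds except with probability $\exp(-N^{0.55})$. For every $t\in[0,L^2]$ and every set $S$ with $|S|\le m_1$, at most $N^{1-\delta}$ vertices have $(1-\varepsilon/2)k_*$ or more $\Gamma_t$-neighbors in $S$.*

*Proof.* Take $\eta>0$ small in terms of $\varepsilon$, and fix $S$ and $t$. Call $v\notin S$ *rich* if it has that many neighbors in $S$ at some time in $[t,t+\eta]$. Fix a set $T$ of size $n=\lfloor N^{0.6}\rfloor$ disjoint from $S$. We show that

$$
\Pr(\text{all members of }T\text{ are rich})\le N^{-cn}. \tag{6}
$$

Let $I=[t-3L-\eta,\,t+\eta]$. Call $v\in T$ *exceptional* if any of the following holds:

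1. Some pair $vw$ with $w\in S$ has no mark in $[t-3L,t]$.
2. There is a subinterval of $I$ of length $\eta$ in which $v$ does not jump.
3. At some time in $I$, $v$ is together with two other members of $S\cup T$.

The event that 1 or 2 holds has probability at most $1/N$, independently over $v$. It holds for $\eta n$ vertices with probability at most $2^nN^{-\eta n}$.

For 3, consider only the $n'\le2n$ members of $S\cup T$. Let $g$ be $n'$ minus the number of foci they occupy, and let $g_0$ be its value at the start of $I$. Let $Y$ count their jumps into a focus that holds at least two other members. At most $2g_0+3Y$ vertices satisfy 3.

The variable $g$ increases, by one, at rate at most $rn'^2/M$. It decreases with $Y$ unchanged at rate at least $rg/2$. The count $Y$ increases at rate at most $rn'g/M$. Put $z=N^{0.1}$ and $\beta=N^{-0.2}$. The generator applied to $z^Ye^{\beta g}$, divided by that function, is at most

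$$
2\beta rn'^2/M+rg\,(2zn'/M-\beta/4)\le N^{1/2+o(1)},
$$

because the bracket is negative. Thus $\mathbf Ez^Y\le e^{o(n)}$ at the end of $I$, and $\Pr(Y\ge\eta n)\le N^{-cn}$. The same bound holds for $g_0$, which is dominated by $\mathrm{Bin}(n',n'/M)$. So at most $6\eta n$ vertices are exceptional, except with probability $N^{-cn}$.

For $v\in T$ and $w\in S$, let $I_{vw}$ be the interval that starts $\eta$ before the last mark of $vw$ preceding $t$, and ends at $t+\eta$. Except with probability $e^{-cnm_1}$, these intervals have total length at most $(1+3\eta)nm_1$. Condition on such marks, and count the jumps that give some pair $vw$ a contact during $I_{vw}$. By (5), their integrated intensity is at most

$$
(1+3\eta)(1-\varepsilon)k_*n .
$$

If $v$ is not exceptional, each of its adjacencies to $S$ requires such a contact, by the failure of 1 and 2. No jump supplies two of these required contacts, by the failure of 3. If all of $T$ is rich, the count is therefore at least $(1-6\eta)(1-\varepsilon/2)k_*n$. For small $\eta$, (4) bounds the probability of this by $e^{-ck_*n}$. This proves (6), and we may take $c<1/2$ there.

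Now apply Markov's inequality to the number of rich $n$-sets, as in the moment method of Janson et al. (2004). There are $N^{1-c/2}$ or more rich vertices with probability at most $(eN^{-c/2})^n$. A union bound over the $\exp(N^{1/2+o(1)})$ sets $S$ and over $O(L^2)$ time intervals proves the lemma with $\delta=c/3$. ∎

**Lemma 4.** *Fix $u$ and a time interval of length at most $4L$. Let $X$ count the distinct $v$ that form a tie with $u$ during this interval, in an encounter at whose start $\deg(u)\le m_1$. Uniformly for $rL^{-12}\le m\le m_1$,*

$$
\Pr(X\ge m)\le e^{-(1-o(1))m\Lambda}.
$$

*Proof.* Fix a small $\eta>0$, and put $j=L^\eta$ and $J=L^{1-\eta}$. Extend the interval one unit to the left, and call the result $I$. We may discard events of probability $e^{-\omega(m\Lambda)}$, where $m\Lambda=O(r)$. In particular we may assume that $u$ jumps at most $rL^2$ times in $I$.

Condition on the path of $u$. The other paths and the clocks remain independent. We divide the vertices counted by $X$ into four classes.

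*Ties formed at a low rate.* A given $v$ has an $ar^{1-\varepsilon/4}$-hit with $u$ in $I$ with probability at most $CLr^{1-\varepsilon/4}/M$. By (4), there are $\eta m$ such vertices with probability at most $e^{-cmL}$.

*Long encounters.* Suppose an encounter of $u$ and $v$ occupies more than $j/r$ of $I$. Then they are together at some multiple of $1/r$, after which $v$ stays put for time $(j-1)/r$. This has probability at most $CrLe^{-j}/M$. There are $\eta m$ such vertices with probability at most $e^{-cmj}$.

*Crowded foci.* Divide $I$ into intervals of length $j/r$. A *cell* is a pair consisting of one such interval and a focus that $u$ visits during it. There are at most $2rL^2$ cells. Call a cell *crowded* if at least $J$ other individuals visit it. Put $i_0=\lceil mL^{2\eta-1}\rceil$. The number of families of at most $i_0$ cells is $e^{O(i_0\Lambda)}=e^{o(m)}$.

Fix such a family, and let $Y_v$ be the number of its cells visited by $v$. Then

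$$
\Pr(Y_v\ge1)\le q:=i_0(j+1)/M=o(1).
$$

From the moment of any visit, the expected number of further cells visited is at most $\sum_{i\ge0}e^{-ij}+q\le2$. Here the sum accounts for cells reached without jumping. The strong Markov property and Markov's inequality give $\Pr(Y_v\ge y+4\mid Y_v\ge y)\le1/2$ for $y\ge1$. Hence

$$
\mathbf E\exp\Big(c\sum_vY_v\Big)\le e^{CNq}\le e^{Cji_0}.
$$

So $i_0$ given cells are all crowded with probability at most $e^{-cJi_0+Cji_0}\le e^{-c'mL^\eta}$. After a union bound, we may assume that fewer than $i_0$ cells are crowded.

Since $Nq/m=O(L^{3\eta-1})$, (4) and another union bound show that some family of at most $i_0$ cells has $(1-3\eta)m$ distinct visitors with probability at most

$$
\exp\big(-(1-3\eta)^2m\Lambda+O(m)\big). \tag{7}
$$

Outside this event, fewer than $(1-3\eta)m$ individuals visit crowded cells.

*The remaining vertices.* Let $v$ be counted by $X$ and belong to none of these classes. Its tie formed when $s_{uv}>(1-\varepsilon/4)k_*$. Up to that time, the encounter lay within $I$ and met at most two cells, neither of them crowded. A new shared partner acquired during an encounter must visit the focus. Hence, at the start of the encounter,

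$$
s_{uv}\ge(1-\varepsilon/4)k_*-2J\ge(1-\varepsilon/2)k_*,\qquad \deg(u)\le m_1. \tag{8}
$$

A single jump starts the encounters of at most $J$ vertices of this class, since they all visit one uncrowded cell.

Now drop the conditioning on the path of $u$. Apply Lemma 3 with $S$ equal to the current neighborhood of $u$. Outside an event that we may discard, jumps that start an encounter satisfying (8) have intensity at most $pN^{1-\delta}$ throughout $I$. By (4), there are $\eta m/J$ such jumps with probability at most $e^{-cLm/J}=e^{-cmL^\eta}$. So we may assume that this class has fewer than $\eta m$ members.

The four classes then contain fewer than $m$ vertices in total. The only error that was not discarded is (7), and $\eta$ is arbitrary. ∎

#### 3.2.4 Proof of Theorem 1(a)

Fix $u$, and let $t_1=e^{(1+\varepsilon/4)\kappa r}$. Apply Lemma 2 to successive intervals. Except with probability $\exp(-e^{cr})$, the vertex $u$ is isolated in $\Gamma_{t_0}$ at some time $t_0\in[-t_1,0]$. At that time it has no ties and is alone in its focus.

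For each integer $t\in[-t_1,0]$, let $X_t$ be the count of Lemma 4 for the interval $[t-1-3L,t]$. Let $X_t'$ count the $v$ for which $uv$ has no mark in $[t-1-3L,t-1]$. This is binomial with mean at most $N^{-2}$.

Choose $\eta>0$ with $(1-\eta)(1+\varepsilon)>1+\varepsilon/2$. By Lemma 4, (4) and a union bound, except with probability $e^{-cr}$,

$$
X_t<(1-\eta)m_1\quad\text{and}\quad X'_t<\eta m_1\qquad\text{for all these }t.
$$

Suppose the degree of $u$ first exceeded $m_1$ after $t_0$ at a time in $(t-1,t]$, with $t\le 0$. Every tie of $u$ at that time would come from an encounter begun after $t_0$, while the degree was at most $m_1$. Each neighbor would thus be counted by $X_t$ or $X_t'$, a contradiction.

The degree therefore stays at most $m_1$ until time $0$, and the same reasoning bounds it at time $0$ by $X_0+X_0'$. By Lemma 4 with $m=rL^{-12}$, and by (4), this sum is at most $\Delta=2rL^{-12}$ except with probability $N^{-\omega(1)}$. Take a union bound over $u$. Since $pr=O(L\Lambda)$, we have $p\Delta\le L^{-10}$, and Lemma 1 completes the proof. ∎

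### 3.3 Asymptotic Development: the Saturated Regime

We show that a saturated network is created within a time $e^{O(NL)}$. Above the threshold it then lasts much longer, because individuals rejoin it more often than they drop out.

Throughout this section assume $\varepsilon r_c\le r\le N^{1-\varepsilon}$, so that $r^2\ge cNL\Lambda$. The stronger lower bound in Theorem 1(b) enters only through Lemma 9.

Fix $\eta\in(0,1/100)$, small in terms of $\varepsilon$. Put

$$
k=(1+\eta)k_*,\qquad b=ae^{\theta k}=ar^{1+\eta}.
$$

From now on a *hit* means a $b$-hit. A pair that is hit while it has at least $k$ shared partners is tied immediately afterwards. Note that $k=O(L)$.

Define

$$
\psi(y)=y+1-e^{-y},\qquad
\Psi(\lambda)=h\sum_{i=1}^R\psi\big(P(e^{-ih}-4x)(1-e^{-\lambda})\big).
$$

We have $\int_0^\infty\psi(Pe^{-t})\,dt=\kappa$ and $\psi'(0)=2$. Choose first a large constant $\tau$, then a small $x<\min(\eta,e^{-\tau}/4)$, and then a large integer $R$ with $h=\tau/R\le x/8$, so that

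$$
\Psi(\infty)>(1-\eta)\kappa,\qquad\Psi'(0)>2(1-\eta)P. \tag{9}
$$

*Round $n$* is the interval $[nh,(n+1)h)$. Let $\mathcal F_n$ be generated by everything before time $nh$ together with all marks, past and future. Later jumps and clock rings are independent of $\mathcal F_n$.

#### 3.3.1 The Supply of Meetings

We need a rough bound for arbitrary sets of pairs and a sharp bound for a single individual.

**Lemma 5.** *There is $c_0>0$ with the following property. For any $\mathcal F_n$-measurable set $F$ of pairs, at least $c_0r|F|/N$ of them are hit in round $n$, except with conditional probability $e^{-c_0r|F|/N}$.*

*Proof.* Take $\lfloor rh\rfloor$ consecutive slices of length $1/r$. Call an individual *settled* in a slice if it jumps in the first half and not in the second. This has constant probability, and settled individuals occupy independent uniform foci. Two settled individuals in the same focus are hit during the second half with probability at least $1/2$.

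Suppose that at least half of $F$ has not yet been hit at the start of a slice. By averaging, some set $S$ of size $\lfloor\min(M,N)/2\rfloor$ is joined to its complement by at least $c|F|$ of these remaining pairs. For $w\in S$, let $d_w$ count those that contain $w$.

Expose the members of $S$ in order. Select a member if it is settled in a focus different from those of the members already selected. Each is selected with conditional probability at least $c$. Given the paths of $S$, each outside vertex is independently hit along one of the remaining pairs with probability at least $c/M$ times its number of selected partners. Since $d_w\le N$, the number $Z$ of new pairs hit in the slice satisfies

$$
\mathbf Ee^{-Z}\le\mathbf E\exp\Big(-c\sum_{w\text{ selected}}d_w/N\Big)\le e^{-c'|F|/N}.
$$

Multiply these bounds over the slices, stopping if half of $F$ has been hit. As $r=o(N)$, Markov's inequality gives the result for small $c_0$. ∎

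**Lemma 6.** *Fix $u$ and $n$. For $1\le i\le R$, let $B_i$ be an $\mathcal F_{n-i}$-measurable set of other vertices. Let $Z$ count the $v$ that, for some $i$, belong to $B_i$ and are hit with $u$ in round $n-i$. Let $\mathcal B$ be the event that $|B_i|\ge(e^{-ih}-3x)N$ for every $i$. Conditionally on $\mathcal F_{n-R}$,*

$$
\Pr\big(\mathcal B,\ Z\le2r\Lambda^{-1/4}\big)\le e^{-(1-\eta)\kappa r},\qquad
\Pr\big(\mathcal B,\ Z\le2(1-\eta)Pr\big)\le e^{-cr}.
$$

*Proof.* First consider one round, and a set of at least $\rho N$ vertices known at its start. Let $Z'$ count the members hit with $u$. We show that, for fixed $\rho,\lambda>0$ and conditionally on the past,

$$
\mathbf Ee^{-\lambda Z'}\le\exp\big(-rh\,\psi(y)+o(r)\big),\qquad y=P\rho(1-e^{-\lambda}). \tag{10}
$$

Put $\zeta=r^{-1-\eta/2}$, so that $r\zeta\to0$ and $b\zeta\to\infty$. Let $K$ be the number of jumps of $u$ in the round. Discard a jump if it occurs in the first $L/r$ or the last $\zeta$ of the round, if it leads to a focus that $u$ has already occupied in the round, or if another jump of $u$ follows within time $\zeta$.

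On $\{K\le rL\}$, each kind has integrated intensity at most $rN^{-c}$, where for the last kind we count the following jump. By (4), except with probability $e^{-\omega(r)}$, we have $K\le rL$ and $O(r/\sqrt L)$ jumps are discarded. Condition on such a path of $u$.

For a given $v$, consider two kinds of contact:

- a retained jump of $u$ that finds $v$, after $v$ has jumped at least once in the round;
- a jump of $v$ to the focus of $u$, at least $\zeta$ before both the next jump of $u$ and the end of the round.

Their expected number is $(1-o(1))(K+rh)/M$. Distinct contacts of these kinds require distinct jumps of $v$ to prescribed foci, so their second factorial moment is at most $((K+rh)/M)^2$. After each contact, with probability $1-o(1)$, the vertex $v$ stays for time $\zeta$ and the $b$-clock rings during that time.

Since $(K+rh)/M=o(1)$, Bonferroni's inequality shows that $v$ is hit with probability at least $(1-o(1))(K+rh)/M$. These events are independent over $v$. The conditional expectation of $e^{-\lambda Z'}$ is therefore at most $e^{-(y-o(1))(K+rh)}$. Averaging over $K\sim\mathrm{Pois}(rh)$ proves (10).

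Apply (10) in successive rounds, removing from $B_i$ the vertices already counted. On $\{Z\le2Pr\}$ this removes $o(N)$ vertices, so

$$
\mathbf E[e^{-\lambda Z};\ \mathcal B,\ Z\le2Pr]\le e^{-r\Psi(\lambda)+o(r)}.
$$

By (9), Markov's inequality gives the first bound with a large fixed $\lambda$, and the second with a small fixed $\lambda$. ∎

#### 3.3.2 Persistence of Shared Partners

The following terms all refer to a given round $n$, and all are determined by $\mathcal F_n$.

- A pair is *durable* if it has no mark in rounds $n$ and $n+1$.
- A pair is *ready* if at time $nh$ it has at least $k$ shared partners through ties that have no mark in round $n$. Write $A_u(n)$ for the set of $v$ with $uv$ ready.
- A vertex $u$ is *regular* if, for each $0\le i\le R$, at least $(e^{-(i+2)h}-h)N$ pairs $uv$ have no mark in rounds $n-i,\dots,n+1$. A regular vertex thus has at least $(1-3h)N$ durable pairs.
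- A vertex $u$ is *eligible* if it is regular and $|A_u(n)|\ge0.8N$.
- A vertex $u$ is *active* if $|A_u(n)|\ge(1-x)N$. It is *established* if it is active in all of rounds $n-R,\dots,n$.

A ready durable pair that is hit in round $n$ is tied throughout round $n+1$.

For two eligible vertices $u,v$, there are at least $N/2$ vertices $w$ such that $uw$ and $vw$ are both ready and durable. Call an eligible $u$ *unlucky* in round $n$ if, for some eligible $v$, fewer than $c_0r/3$ of these $w$ are hit with $u$. Put $\nu=r\Lambda^{-1/2}$. Then

$$
\Pr(\text{at least }m\text{ unlucky vertices}\mid\mathcal F_n)\le N^{2m}e^{-c_0rm/3}\le e^{-crm},\qquad1\le m\le\lceil\nu\rceil. \tag{11}
$$

To see this, fix the $m$ vertices and their witnesses $v$. Apply Lemma 5 to the corresponding pairs $uw$ with $w$ outside the chosen set. There are at least $mN/3$ of these.

Call the round *normal* if it has fewer than $\nu$ unlucky vertices and the following holds: whenever two vertex sets, possibly overlapping, are joined by at least $\nu N$ ready durable pairs, more than $kN$ of those pairs are hit. We have $r\nu\ge cNL\Lambda^{1/2}$. Hence (11), Lemma 5 and a union bound over $4^N$ pairs of sets give

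$$
\Pr(\text{round }n\text{ is not normal}\mid\mathcal F_n)\le\exp(-cNL\Lambda^{1/2}). \tag{12}
$$

Call the round *good* if it is normal and at most $xN/4$ vertices are inactive.

An unlucky vertex can usually rely on its older ties. Let $B_i(u,n)$ consist of the $w\in A_u(n-i)$ that are active in round $n-i$ and for which $uw$ has no mark in rounds $n-i,\dots,n+1$. Let $Z(u,n)$ and $\mathcal B(u,n)$ be the corresponding count and event of Lemma 6. Every vertex counted by $Z(u,n)$ is tied to $u$ throughout rounds $n$ and $n+1$.

Suppose $u$ is regular in round $n$ and active in round $n-i$, and at most $xN/4$ vertices are inactive in round $n-i$. Then

$$
|B_i(u,n)|\ge\big(e^{-(i+2)h}-h-x-x/4\big)N\ge(e^{-ih}-2x)N. \tag{13}
$$

Say that $u$ *fails* in round $n$ if it is unlucky in that round, $\mathcal B(u,n)$ holds, and $Z(u,n)\le2r\Lambda^{-1/4}$.

**Lemma 7.** *(i) If round $n$ is good, every vertex $u$ that is eligible and not unlucky in it has $|A_u(n+1)|\ge(1-x/2)N$.*

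*(ii) Suppose that rounds $n-R,\dots,n$ are good and that at most $L^3$ vertices are irregular in any of them. A vertex that is established and regular in round $n$, and does not fail in it, is established in round $n+1$.*

*Proof.* Let $S$ be any set of vertices tied to $u$ throughout round $n+1$. Let $T$ be the complement of $A_u(n+1)\cup\{u\}$, and write $d(v,S)$ for the number of ready durable pairs from $v$ to $S$ in round $n$. Each such pair that is hit gives $u$ and $v$ a shared partner throughout round $n+1$. So each $v\in T$ has fewer than $k$ of them hit. Normality implies

$$
\sum_{v\in T}d(v,S)<2\nu N, \tag{14}
$$

where the factor two allows for overlap of $S$ and $T$.

For (i), let $S$ consist of the $w$ for which $uw$ is ready, durable and hit. Every eligible $v\ne u$ has $d(v,S)\ge c_0r/3$. By (14), $T$ contains $o(N)$ eligible vertices. Every vertex that is not eligible is inactive or irregular.

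We use (i) only when the round has at most $L^3$ irregular vertices, and **we include this condition in the definition of a good round**. Thus $|T|\le xN/4+o(N)$, which proves (i).

For (ii), the vertex $u$ is eligible, so by (i) we may assume that it is unlucky. By (13), and because $u$ does not fail, $Z(u,n)>2r\Lambda^{-1/4}$. From the vertices counted by $Z(u,n)$, remove those that are unlucky or irregular in any of rounds $n-R,\dots,n$. At most $(R+1)(\nu+L^3)$ are removed, leaving a set $S$ with $|S|\ge r\Lambda^{-1/4}$.

Each $w\in S$ was active in some round $n-i$ with $i\ge1$. Repeated use of (i) gives $|A_w(n)|\ge(1-x/2)N$. So $w$ has at least $|T|-(x/2+3h)N$ ready durable pairs into $T$. By (14),

$$
|T|\le(x/2+3h)N+2\nu N/|S|\le(7x/8+o(1))N.
$$

Hence $u$ is active, and therefore established, in round $n+1$. ∎

Put $n_1=\lfloor e^{(1-2\eta)\kappa r}\rfloor$.

**Lemma 8.** *The probability that $n_1$ given consecutive rounds are all normal and contain at least $xN/8$ failures in total is at most $e^{-cNL^2}$.*

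*Proof.* Let $f_n$ be the number of failures in round $n$, truncated at $\lceil\nu\rceil$. Truncation has no effect in a normal round. By Lemma 6 and (11),

$$
\Pr(f_n\ge m\mid\mathcal F_{n-R})\le\min\big(Ne^{-(1-\eta)\kappa r},\,e^{-crm}\big),\qquad m\ge1.
$$

Use the first bound for $m$ up to a large constant, and the second beyond it. This gives

$$
\mathbf E[e^{L^2f_n}\mid\mathcal F_{n-R}]\le1+e^{-(1-2\eta)\kappa r}.
$$

The variable $f_n$ is $\mathcal F_{n+1}$-measurable. Within each residue class of rounds modulo $R+1$, we therefore have $\mathbf E\exp(L^2\sum f_n)\le e$. Apply Markov's inequality to each class. ∎

#### 3.3.3 Recovery and Nucleation

**Lemma 9.** *Assume $r\ge(1+\varepsilon)r_c$. Fix $u$ and the block of rounds $n-R,\dots,n+R+2$, and suppose that no vertex is irregular in the block. Given $\mathcal F_{n-R}$, with probability at least $e^{-(1-3\eta)\kappa r}$, either some round of the block is not good or $u$ is established in its last round.*

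*Proof.* **Preparation.** Let $U$ be the set of vertices $w\ne u$ such that, in round $n$, $w$ is active and $uw$ is durable. Let $\mathcal E\in\mathcal F_n$ be the event that $|U|\ge(1-x)N$ and that at least $0.9N$ vertices other than $u$ have, at time $nh$, at least $2(1-\eta)Pr$ durable ties into $U$.

By (11), with probability $1-o(1)$ nobody is unlucky in rounds $n-R,\dots,n-1$. If these rounds are also good, Lemma 7(i) shows that every vertex active in one of them stays active through round $n$. For each $v\neq u$ active in round $n-R$, apply Lemma 6 to the sets $B_i(v,n)$, restricted to those $w$ for which $uw$ is durable in round $n$. By (13), these sets are large enough. Thus, with probability $1-o(1)$, either one of these rounds is not good or $\mathcal E$ holds. Condition on $\mathcal F_n$ and assume $\mathcal E$.

**A sustained crowd.** Put

$$
m_2=(1+3\eta)k/p,\qquad \ell=\lceil L\Lambda\rceil,\qquad q=\lceil m_2/\ell\rceil .
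$$

The function $(\log r)/r^2$ is decreasing in our range. Hence, for $\eta$ small enough,

$$
m_2\Lambda\le\frac{(1+3\eta)(1+\eta)+o(1)}{(1+\varepsilon)^2}\,\kappa r\le(1-4\eta)\kappa r. \tag{15}
$$

Also $m_2\ge N^\varepsilon$.

Divide the beginning of round $n$ into $q+1$ stages of length $3/r$. Their total length is $o(1)$. Split the vertices other than $u$ uniformly at random into two halves, to be used in alternate stages. We require the following.

1. The vertex $u$ does not jump during these stages.
2. For each $i\le q$, at least $\ell$ members of the relevant half, not belonging to earlier batches, jump to the focus of $u$ in the first third of stage $i$ and do not jump again before the end of stage $i+1$. *Batch $i$* consists of $\ell$ of them, chosen uniformly.
3. The $a$-clock of $u$ with each member of batch 1 rings in the last third of stage 1.

In requirement 2 there are at least $N/3$ candidates, and each qualifies with the same probability, of order $1/M$. This is independent of the earlier requirements, because stages that use the same half concern disjoint time intervals. So each stage succeeds with probability at least $(c/\ell)^\ell$. All three requirements hold with probability at least

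$$
e^{-3(q+1)}\,(c/\ell)^{q\ell}\,(a/2r)^\ell=e^{-(1+o(1))m_2\Lambda}. \tag{16}
$$

Condition on them. By symmetry, the batches are uniformly random disjoint $\ell$-sets of vertices other than $u$. The clocks after stage 1 are unaffected.

Each $w\in U$ has at least $0.9N$ ready durable pairs into $U$. The hypergeometric Chernoff bound has error $e^{-c\ell}=N^{-\omega(1)}$. So with probability $1-o(1)$, every $w\in U$ has at least $\ell/2\ge k$ such pairs into the part of every batch that lies in $U$. Since $b/r=ar^\eta$, with probability $1-o(1)$ every $b$-clock also rings in every third of each stage after the first.

It follows by induction that all members of $U$ in batch $i$ are tied to $u$ by the end of stage $i$. Requirement 3 gives this for $i=1$. In the middle third of stage $i+1$, each member of $U$ in the new batch becomes tied to at least $k$ members of $U$ in batch $i$. It then shares $k$ partners with $u$, and becomes tied to $u$ in the last third. All of these ties are durable.

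Each of the $0.9N$ vertices in the definition of $\mathcal E$ has a hypergeometric number of durable ties to members of $U$ in the batches. Its mean is at least

$$
2(1-\eta)Pr\,m_2/N\ge(1+\eta)k .
$$

This number is therefore at least $k$ with probability $1-o(1)$. By Markov's inequality, $|A_u(n+1)|\ge0.8N$ with probability $1-o(1)$.

**Return to the network.** The vertex $u$ is now eligible. By (11), with probability $1-o(1)$ it is not unlucky in any of rounds $n+1,\dots,n+R+1$. If those rounds are good, Lemma 7(i) makes it established in round $n+R+2$. Combining (15) and (16) gives the stated probability. ∎

**Lemma 10.** *Suppose that no vertex is irregular in rounds $n,\dots,n+R$. Given $\mathcal F_n$, with probability at least $e^{-CNL}$ every vertex is established in round $n+R+1$.*

*Proof.* Choose disjoint sets $Q$ and $W$, of sizes $\lceil L^2\rceil$ and $\lceil rL^2\rceil$, such that every vertex forms durable pairs with at least $90\%$ of each. By regularity, random sets have this property with probability $1-o(1)$.

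Consider the first three slices of length $1/r$ in round $n$. Require everyone to jump to focus 1 in the first slice and to stay through the third. Require also that the $a$-clocks of all pairs between $Q$ and $W$ ring in the second slice. Since $rL^5=o(N)$, the probability of these events is at least

$$
(c/M)^N(a/2r)^{|Q||W|}\ge e^{-CNL}.
$$

For any vertex $v$ and any $z\in Q\setminus\{v\}$, at least $0.8|W|$ vertices $w\in W$ form durable pairs with both. The $a$-clock of each such $vw$ rings in the second slice with probability at least $a/(2r)$, independently over $w$. So, except with probability $e^{-cL^2}$, the vertices $v$ and $z$ have at least $k$ shared partners throughout the third slice.

With probability $1-o(1)$, all durable pairs that meet $Q$ are then tied by the end of the third slice. Any two vertices now share at least $0.8|Q|\ge k$ partners through durable ties, so everyone is active in round $n+1$. By (11) and (12), with probability $1-o(1)$ rounds $n+1,\dots,n+R$ are normal and have no unlucky vertex. Lemma 7(i) completes the proof. ∎

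#### 3.3.4 Proof of Theorem 1(b)

Consider the stationary process during rounds $-n_2,\dots,0$, where $n_2=\lfloor\exp(NL\Lambda^{1/4})\rfloor$. Call any $n_1$ consecutive rounds in this window a *stretch*. We claim that the following hold with probability $1-o(1)$.

1. Every stretch contains at most $L^3$ instances of a vertex being irregular in a round.
2. Every round is normal, and every stretch contains fewer than $xN/8$ failures.
3. In every stretch that consists of good rounds, each vertex is established at least once.
4. There is a round $n_0\in[-n_2+R,0]$ in which every vertex is established.

Suppose 1 fails in some stretch. Choose $\lceil L^2\rceil$ instances whose rounds are congruent modulo $R+2$, and ignore pairs joining two of the chosen vertices. The instances then imply independent binomial deviations, each of probability at most $e^{-cN}$. Since $\log n_1=o(N)$, the union bound $Cn_2(Nn_1e^{-cN})^{\lceil L^2\rceil}$ tends to zero.

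Statement 2 follows from (12) and Lemma 8.

Statement 1 depends only on the marks. When it holds, each stretch contains $cn_1$ disjoint blocks to which Lemma 9 applies. For a given vertex and stretch, 3 therefore fails with probability at most

$$
\exp\big(-cn_1e^{-(1-3\eta)\kappa r}\big)\le\exp(-c'e^{\eta\kappa r}).
$$

This is small enough for a union bound. Similarly, the window contains $cn_2$ disjoint blocks to which Lemma 10 applies. Since $n_2e^{-CNL}\to\infty$, we obtain 4.

Assume 1–4. We show by induction that in every round from $n_0$ to $0$, at most $xN/4$ vertices are not established. Suppose this holds through round $n<0$. Then rounds $n_0-R,\dots,n$ are good.

Every vertex was established in some round $n'$ with $\max(n_0,n-n_1+1)\le n'\le n$. This follows from 4 if $n-n_0<n_1$, and from 3 otherwise. If the vertex is not established in round $n+1$, take the last such $n'$. By Lemma 7(ii), the vertex failed or was irregular in round $n'$. By 1 and 2, there are at most $xN/8+L^3\le xN/4$ such vertices. This completes the induction.

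Thus, with probability $1-o(1)$, at least $(1-x)N$ vertices are established and regular in round $0$. By (13) and Lemma 6, with probability $1-o(1)$ each of them has degree at least $2(1-\eta)Pr$ at time $0$. Hence

$$
\bar d\ge(1-o(1))(1-x)(1-\eta)\,2Pr .
$$

Here $x<\eta$, and $\eta$ can be arbitrarily small. Together with (3), this proves (b). ∎

## 4 Discussion

We comment on two matters: what the process does over limited periods, and which assumptions the theorem uses.

### 4.1 Time Scales and Hysteresis

The threshold $r_c$ is not the point at which a saturated network first becomes able to sustain itself. Saturated networks are long-lived well below it.

**Proposition 1.** *Under the standing assumptions of Theorem 1, let $r_\ell=1$ and $\varepsilon r_c\le r\le(1-\varepsilon)r_c$. Start the process from the complete graph. For each small $\eta>0$ there are $c,C>0$ such that, with probability $1-o(1)$, every vertex has degree at least $2(1-\eta)Pr$ at all times in $[C,e^{cr}]$.*

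*Proof.* Lemmas 5–7 and the bounds (11)–(13) hold for any initial state. For small $c$, with probability $1-o(1)$ all rounds up to time $e^{cr}$ are normal and have no irregular or unlucky vertex. Every vertex is then active in round $0$, and remains active by Lemma 7(i). Apply (13) and Lemma 6 to every vertex and every round from $R$ onward, decreasing $c$ if necessary. ∎

By Theorem 1(a), the equilibrium in this same range is sparse. A simulation of polynomial length started from the complete graph would therefore suggest the wrong equilibrium.

### 4.2 The Scope of the Result

In part (a), closure alters only $o(N)$ ties. The theorem locates the onset of degeneracy, but does not show that rapid migration yields realistic clustering. When $r_m$ is fixed, (3) bounds the mean degree for every $\theta$. The expected number of triangles is then at least $cN$, since three given individuals form a triangle of $G^0$ within one focus with probability at least $c/M^2$.

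Our bounds rely on closure acting through formation. The same ERGM can be generated by making ties with shared partners last longer. In that case $G$ need not lie inside $\Gamma$, and we make no claim about its equilibrium. We have also not treated spatially local migration, rates above $N^{1-\varepsilon}$, or the window $r_m\sim r_c$. Finally, the proof neglects terms of order one next to $\log\log N$, so the leading constant should not be read as an accurate numerical prediction for moderate populations.

## 5 Conclusion

With a fixed triadic closure effect on formation, the contact formation process has a degenerate ERGM as its infinite migration limit. At finite rates, and with the other parameters fixed, its equilibrium stays sparse up to an explicit threshold of order $\sqrt{N\log N\log\log N}$ and saturates just beyond it. The threshold balances the chance that one individual drops out of a saturated network against the chance that a sustained crowd brings that individual back. The degeneracy of an ERGM is thus not by itself a reason to reject the behavioral rule from which it was derived, since it may come from assuming unlimited opportunities to meet. Finding the corresponding thresholds for other dependence terms and other forms of mobility is a natural next problem.
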